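# Algorithm for Constrained Markov Decision Process with $\tilde{\mathcal O}\big(m+\sqrt{m/(1-\gamma)}\big)$ Policy Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted constrained Markov decision processes with $m$ constraints and effective horizon $H=1/(1-\gamma)$, accessed through exact policy evaluations. The cutting-plane method of Gladin et al. finds an $\epsilon$-optimal policy with $\tilde{\mathcal O}(mH)$ evaluations under Slater, uniqueness and ergodicity assumptions. We give a randomized method that uses the same oracles and needs $\tilde{\mathcal O}(m+\sqrt{mH})$ evaluations. It assumes only feasibility and returns a single stationary policy. The accuracy and the size of the state space enter only through logarithms. We also prove that $\Omega(m)$ evaluations are necessary, so the method is optimal up to logarithmic factors when $m\ge H$.

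## 1 Introduction

In a constrained Markov decision process (CMDP), an agent maximizes a discounted reward while keeping $m$ other discounted rewards above given thresholds (Altman, 1999). We ask how many exact policy evaluations are needed to solve this problem to high accuracy.

Gladin et al. (2022) apply Vaidya's cutting-plane method to an entropy-regularized dual problem. Their method visits $\tilde{\mathcal O}(m)$ Lagrange multipliers. At each one it solves an unconstrained MDP with $\tilde{\mathcal O}(H)$ steps of natural policy gradient (NPG). The total is $\tilde{\mathcal O}(mH)$.

A product of this kind appears whenever the inner problems are solved separately. We show that it can be avoided. All inner problems share one transition kernel, so a single random sketch of that kernel can serve all of them. The average cost of an inner problem then falls to $\tilde{\mathcal O}(1+\sqrt{H/m})$ evaluations.

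### 1.1 Related work

Li et al. (2021) and Liu et al. (2021) obtain complexity $\tilde{\mathcal O}(1/\epsilon)$. Ying et al. (2022) obtain a logarithmic dependence on $1/\epsilon$ for one constraint and an initial distribution with full support. Ding et al. (2023) prove a linear rate with problem-dependent constants.

Gladin et al. (2023) recover primal solutions from inexact cutting-plane methods, which leaves the cost of the inner problems unchanged. Lu et al. (2026) show that the regularized dual is smooth without coverage assumptions and derive sublinear last-iterate rates. To our knowledge, $\tilde{\mathcal O}(mH)$ is the best published bound with only logarithmic dependence on the accuracy and the other problem parameters.

| Method | Assumptions | Evaluations |
|---|---|---|
| Li et al. (2021) | Slater, ergodicity | $\tilde{\mathcal O}(1/\epsilon)$ |
| Liu et al. (2021) | Slater | $\tilde{\mathcal O}(1/\epsilon)$ |
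| Lu et al. (2026) | Slater | $\tilde{\mathcal O}(1/\epsilon^2)$ |
| Gladin et al. (2022) | Slater, uniqueness, ergodicity | $\tilde{\mathcal O}(mH)$ |
| **This work** (randomized) | feasibility | $\tilde{\mathcal O}(m+\sqrt{mH})$ |
| **This work** (lower bound) | feasibility | $\Omega(m)$ |

*Table 1: The first three rows omit polynomial factors in parameters other than $\epsilon$.*

The closest work in technique is Jin et al. (2025). For an unconstrained MDP and $1<h\le H$, they use $\tilde{\mathcal O}(H/h)$ products with the transition matrix and $\tilde{\mathcal O}(h^2)$ reusable samples per state-action pair. Our oracles provide neither such products nor samples.

### 1.2 Main contributions

Our main result is the bound $\tilde{\mathcal O}(m+\sqrt{mH})$ of Theorem 4.2. We keep the dual scheme of Gladin et al. (2022) and replace its inner solver. The new solver rests on three steps.

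1. A policy evaluation applies a resolvent of the transition matrix. We show that, after $\tilde{\mathcal O}(\sqrt H)$ preliminary evaluations, a product with the matrix itself costs $\tilde{\mathcal O}(1)$ evaluations.
2. With $\tilde{\mathcal O}(1)$ products we draw a next state for all state-action pairs at once. The draws for different pairs are dependent.
3. Despite this dependence, $\tilde{\mathcal O}(h)$ draws and $\tilde{\mathcal O}(1)$ products solve a regularized MDP of horizon $h$. The same draws serve the whole cutting-plane run.

The total cost is $\tilde{\mathcal O}(\sqrt H+h+mH/h)$, and we optimize over $h\le H$.

Several ideas are borrowed. Horizon reduction and sample reuse come from Jin et al. (2025), and we implement the latter by random rounding in the manner of Saks and Zhou (1999). The sampler is a variant of precision and perfect $\ell_1$ sampling (Andoni et al., 2011; Jayaram and Woodruff, 2018). Step 3 combines the variance argument of Azar et al. (2013), recentering as in Sidford et al. (2018), and recursive regularization in the spirit of Allen-Zhu (2018). The lower bound uses the Wishart construction of Braverman et al. (2020).

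## 2 Preliminaries

### 2.1 Markov Decision Process

Let $\mathcal S$ and $\mathcal A$ be finite, $N=|\mathcal S||\mathcal A|$, $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. The kernel $P$ is a stochastic $N\times|\mathcal S|$ matrix, and $\rho$ is the initial distribution. For a stationary policy $\pi$, a reward table $r$ and $\tau>0$, the soft value and Q-function are
$$V^\pi_{\tau,r}(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\big(r(s_t,a_t)-\tau\log\pi(a_t|s_t)\big)\,\Big|\,s_0=s\Big],\qquad Q^\pi_{\tau,r}=r+\gamma PV^\pi_{\tau,r}.$$

### 2.2 Constrained MDP

We are given reward tables $r_0,\dots,r_m$, normalized to take values in $[0,1]$. Let $V_i^\pi(\rho)$ be the unregularized value of $r_i$, and put $V^\pi(\rho)=(V_i^\pi(\rho))_{i=1}^m$. The problem is
$$V_0^*(\rho)=\max_\pi\{V_0^\pi(\rho):\ V^\pi(\rho)\ge c\}.\tag{1}$$

**Definition 2.1.** A policy $\pi$ is *$\epsilon$-optimal* if $V_0^*(\rho)-V_0^\pi(\rho)\le\epsilon$ and $\|[c-V^\pi(\rho)]_+\|_2\le\epsilon$.

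### 2.3 Notation

An unmarked norm is the maximum norm or the operator norm it induces. A function of the state is also regarded as a function of the state-action pair. The symbol $\tilde{\mathcal O}$ hides powers of logarithms of $N$, $m$, $H$, $1/\epsilon$ and the inverse failure probability.

For $q\in\mathbb R^N$, let $S_\tau(q)$ be the policy proportional to $e^{q(s,a)/\tau}$, and let
$$M_\tau(q)(s)=\tau\log\sum_a e^{q(s,a)/\tau}=\max_{\pi}\sum_a\pi(a|s)\big(q(s,a)-\tau\log\pi(a|s)\big).$$
The maximum is attained at $S_\tau(q)$. The map $M_\tau$ is monotone, convex and nonexpansive. It satisfies $M_\tau(q+v)=M_\tau(q)+v$ for state functions $v$, and $M_\tau(\beta q)=\beta M_{\tau/\beta}(q)$ for $\beta>0$.

Let $K$ be stochastic, $h\ge1$, and $\mathcal TW=M_\tau(b+(1-1/h)KW)$. This contraction has a unique fixed point $W^*$. Iterating it gives
$$\mathcal TW\le W+\beta\ \Rightarrow\ W^*\le W+h\beta,\qquad \mathcal TW\ge W-\beta\ \Rightarrow\ W^*\ge W-h\beta.\tag{2}$$
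We call $\|\mathcal TW-W\|$ the *residual* of $W$.

## 3 Cutting-plane algorithm for CMDP

The algorithm knows the reward tables but not $P$. It uses the two oracles of Gladin et al. (2022, Section 3):

- **(O1)** Given a policy $\pi$, any reward table $r$ and $\tau>0$, return $Q^\pi_{\tau,r}$. This also determines $V^\pi_{\tau,r}$.
- **(O2)** Given $\pi$, return $V^\pi(\rho)$.

A call to either oracle counts as one *evaluation*.

Let $\mathcal H(\pi)\in[0,H\log|\mathcal A|]$ be the discounted entropy of $\pi$ from $\rho$, and define
$$\mathcal L_\tau(\pi,\lambda)=V_0^\pi(\rho)+\langle\lambda,V^\pi(\rho)-c\rangle+\tau\mathcal H(\pi),\qquad f(\lambda)=\max_\pi\mathcal L_\tau(\pi,\lambda)+\nu\langle\mathbf 1,\lambda\rangle.$$
The last term relaxes each constraint by $\nu$, which makes Slater's condition unnecessary. For $\epsilon\in(0,1)$ we set
$$\nu=\frac{\epsilon}{4\sqrt m},\quad \tau=\frac{\nu}{H\log(2|\mathcal A|)},\quad B=\frac{3H}{\nu},\quad L=\frac{H^3}{\tau},\quad \kappa=\frac{\nu^2}{16Lm^2B^2},\quad \delta=\frac{\kappa}{3mB}.\tag{3}$$
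The logarithms of all these quantities are $\mathcal O(\ell)$ in absolute value, where
$$\ell=\log\frac{4mH\log(2|\mathcal A|)}{\epsilon}.$$

### 3.1 Entropy-regularized policy optimizer

Put $r_\lambda=r_0+\sum_i\lambda_ir_i$, and let $V^*_\lambda,Q^*_\lambda$ be its optimal soft value and Q-function. The policy $\pi_\lambda=S_\tau(Q^*_\lambda)$ is optimal from every state, so it maximizes $\mathcal L_\tau(\cdot,\lambda)$.

NPG with its largest step size replaces $\pi$ by $S_\tau(Q^\pi_{\tau,r_\lambda})$. We add a correction to this step, defined through the following task.

**Definition 3.1.** The task $\mathsf{Plan}_h$ takes $(b,\tau)$ with $\|M_\tau(b)\|\le1$. Its value is $PW$, where $W=M_\tau(b+(1-1/h)PW)$.

An *$\eta$-oracle* for a task always returns a vector within $\eta$ of the task's value. It may use fresh randomness at each call, but it has no memory.

By rescaling $b$ and $\tau$, an input with $\|M_\tau(b)\|\le\beta$ can be answered with error $\beta\eta$. We call this a call *at scale $\beta$*.

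> **Algorithm 1: $\mathrm{OPT}(\lambda)$**
>
> Let $\pi^0$ be uniform and $\beta_k=2^{-k}H(2+mB)$. Let $J$ be the first index with $\beta_J\le\tau\delta/H$. For $k=0,\dots,J-1$:
>
> 1. Obtain $Q_k=Q^{\pi^k}_{\tau,r_\lambda}$ and $V_k=V^{\pi^k}_{\tau,r_\lambda}$ from (O1).
> 2. Obtain $y_k$ from a $\frac1{4H}$-oracle for $\mathsf{Plan}_H$, called on $(Q_k-V_k,\tau)$ at scale $\beta_k$.
> 3. Set $\pi^{k+1}=S_\tau(Q_k+\gamma y_k)$.
>
> Return $\pi^J$.

The oracle in step 2 is not an additional assumption. The next proposition, proved in Appendix C, simulates all of its calls jointly.

**Proposition 3.2.** Suppose an algorithm makes at most $q\ge1$ adaptive calls to $\mathsf{Plan}_H$ and succeeds with every $\frac1{4H}$-oracle. For any $p\in(0,1/2)$, these calls can be replaced by
$$\big(q+\sqrt{qH}\big)\log^{\mathcal O(1)}(2NHq/p)$$
calls to (O1), so that the algorithm succeeds with probability at least $1-p$.

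### 3.2 Vaidya's cutting-plane method

> **Algorithm 2: Cutting-plane algorithm with a shared sketch**
>
> Run Vaidya's method on $[0,B]^m$ (Appendix B). Serve all calls to $\mathsf{Plan}_H$ in the run by one application of Proposition 3.2. At a query point $\lambda$ in the box:
>
> 1. Compute $\pi=\mathrm{OPT}(\lambda)$ and $\hat g=V^\pi(\rho)-c+\nu\mathbf 1$.
> 2. If $\min_i\hat g_i\ge-\nu$ and $\langle\lambda,\hat g\rangle\le\nu$, return $\pi$.
> 3. Otherwise add the cut $\{x:\langle\hat g,x-\lambda\rangle\le0\}$.

## 4 Convergence results for the proposed algorithm

**Assumption 4.1 (Feasibility).** Problem (1) has a feasible policy.

We may then assume $c\in[0,H]^m$, since negative thresholds can be replaced by zero.

**Theorem 4.2.** Suppose Assumption 4.1 holds, and let $\epsilon\in(0,1)$ and $p\in(0,1/2)$. With probability at least $1-p$, Algorithm 2 returns an $\epsilon$-optimal stationary policy after $T=\mathcal O(m\ell)$ outer iterations and
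$$N_{\mathrm{oracle}}\le\Big(m\ell^2+\ell\sqrt{mH}\Big)\log^{\mathcal O(1)}\frac{2NHm\ell}{p}\tag{4}$$
evaluations. The implied constants are absolute.

The proof is in Appendix D. Since $2\sqrt{mH}\le m+H$, we obtain the following.

**Corollary 4.3.** Every feasible CMDP can be solved with $\tilde{\mathcal O}(m+\sqrt{mH})\le\tilde{\mathcal O}(m+H)$ evaluations. If $m\ge H$, then $\tilde{\mathcal O}(m)$ evaluations suffice.

**Remark 1.** The bound of Gladin et al. (2022, Corollary 4.5) has the form $\mathcal O(mH\ell^2)$, with Slater and mixing parameters also inside the logarithms. Bound (4) improves it by the factor $\min\{H,\ell\sqrt{mH}\}$, up to the last factor in (4). That factor depends on $\epsilon$ only through $\log\log(1/\epsilon)$. Its exponent and the constants are large, and we have not optimized them.

**Remark 2.** Appendix D uses $\mathrm{OPT}$ only through Lemma A.1. Plain NPG gives the same guarantee in $\mathcal O(H\ell)$ steps (Cen et al., 2021, Theorem 1). Hence $\mathcal O(mH\ell^2)$ evaluations also suffice deterministically under Assumption 4.1 alone, and one can use whichever bound is smaller.

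### 4.1 Lower bound

**Theorem 4.4.** There is an absolute constant $c_0>0$ with the following property. Let $m\ge6$, $\gamma\ge1/2$ and $\epsilon\le c_0m^{-13}$. Suppose a randomized algorithm returns an $\epsilon$-optimal policy with probability at least $2/3$ on every feasible CMDP with $m$ constraints, two actions and at most $3m/2$ states. Then it makes at least $\lfloor m/2\rfloor-1$ evaluations in the worst case.

The proof is in Appendix E.

## 5 Conclusion

The number of constraints and the horizon need not multiply in the evaluation complexity of CMDPs. For $m\ge H\ge2$ and sufficiently small inverse-polynomial accuracy, that complexity is $\tilde\Theta(m)$. We have not determined whether the term $\sqrt{mH}$ is optimal for $m<H$. Our results count exact oracle calls and make no claim about sample complexity or practical speed.

# Supplementary Materials

## A The policy optimizer

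The softmax map satisfies $\max_s\|S_\tau(q)(\cdot|s)-S_\tau(q')(\cdot|s)\|_1\le\|q-q'\|/\tau$ (Gladin et al., 2022, Lemma C.5). The performance difference identity gives $|V_i^\pi(\rho)-V_i^{\pi'}(\rho)|\le H^2\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. Together these yield
$$\|V^{S_\tau(q)}(\rho)-V^{S_\tau(q')}(\rho)\|\le\frac{H^2}{\tau}\|q-q'\|.\tag{5}$$

**Lemma A.1.** Let $\lambda\in[0,B]^m$. With any $\frac1{4H}$-oracle, Algorithm 1 takes $J=\mathcal O(\ell)$ steps and returns a policy $\pi$ with
$$\mathcal L_\tau(\pi,\lambda)\ge\mathcal L_\tau(\pi_\lambda,\lambda)-\delta,\qquad\|V^\pi(\rho)-V^{\pi_\lambda}(\rho)\|\le\delta.$$

*Proof.* We prove $\|V^*_\lambda-V_k\|\le\beta_k$ by induction. It holds for $k=0$ because all soft values lie in $[0,\beta_0]$.

Suppose it holds for $k$. Since $V_k\le M_\tau(Q_k)\le V^*_\lambda$, the call in step 2 is admissible. The vector $W=V^*_\lambda-V_k$ solves $W=M_\tau(Q_k-V_k+\gamma PW)$, and $Q^*_\lambda=Q_k+\gamma PW$. Hence $\tilde Q=Q_k+\gamma y_k$ is within $e=\beta_k/(4H)$ of $Q^*_\lambda$. It follows that
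$$V^*_\lambda(s)\le M_\tau(\tilde Q)(s)+e\le\sum_a\pi^{k+1}(a|s)\big(Q^*_\lambda(s,a)-\tau\log\pi^{k+1}(a|s)\big)+2e.$$
Iterating this inequality gives $V^*_\lambda\le V_{k+1}+2He=V_{k+1}+\beta_{k+1}$, which completes the induction.

The first claim follows from $\beta_J\le\delta$. By (5), the distance in the second claim is at most $\frac{H^2}{\tau}\cdot\frac{\beta_{J-1}}{4H}\le\delta$. ∎

## B Description of Vaidya's cutting-plane method

We use only the following guarantee. Query points outside the box are cut off by a facet of the box, which needs no evaluation.

**Theorem B.1** (Vaidya, 1996). There is a deterministic method that proposes points $\lambda_t\in[0,B]^m$, receives a nonzero vector $g_t$ after each one, and has the following property. If a cube in $[0,B]^m$ of side $\omega$ lies in $\{x:\langle g_t,x-\lambda_t\rangle\le0\}$ for all $t<T$, then $T=\mathcal O(m\log(2mB/\omega))$.

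## C Supporting lemmas

We prove Proposition 3.2 by a chain of reductions between tasks with values in $\mathbb R^N$. For a stochastic $N\times|\mathcal S|$ matrix $K$, the task $\mathsf{Mult}_K$ maps a vector $v$ with $\|v\|\le1$ to $Kv$. By scaling, an $\eta$-oracle for it has error at most $\eta\|v\|$ on any $v$.

**Definition C.1.** A task $F$ *reduces to $F'$ with setup cost $\mathsf s$ and unit cost $\mathsf u$* if the following holds for all $\eta,p\in(0,1/2)$, with $\Lambda=\log(NH/(\eta p))$. There are $\eta'\ge e^{-\mathcal O(\Lambda)}$ and randomized procedures Setup and Answer such that, with any $\eta'$-oracle for $F'$:

- Setup makes at most $\mathsf s\Lambda^{\mathcal O(1)}$ calls and outputs data $\mathcal D$.
- $\mathrm{Answer}(x,\mathcal D)$ makes at most $\mathsf u\Lambda^{\mathcal O(1)}$ calls.
- For each *fixed* input $x$, $\Pr(\|\mathrm{Answer}(x,\mathcal D)-F(x)\|>\eta)\le p$.

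Admissibility of an input can be checked without oracle calls. A procedure that meets an inadmissible input aborts, and this counts as a failure.

The first lemma shows that one setup serves many adaptive queries. It is a version of the sample-reuse principle of Jin et al. (2025).

**Lemma C.2.** Let $F$ reduce to $F'$ with costs $(\mathsf s,\mathsf u)$. Suppose an algorithm makes at most $q$ calls to $F$ and fails with probability at most $p_0$ with every $\eta$-oracle. Put $\Lambda=\log(NHq/(\eta p))$. Then, for some $\eta'\ge e^{-\mathcal O(\Lambda)}$, the algorithm can be run with $(\mathsf s+q\mathsf u)\Lambda^{\mathcal O(1)}$ calls to any $\eta'$-oracle for $F'$, with failure probability at most $p_0+p$.

*Proof.* Run Setup once, with accuracy $\eta_1=\eta p/(4Nq)$ and failure probability $p/(2q)$. At the $i$-th query, draw $\vartheta_i$ uniformly from $[0,1]$. Round each coordinate of the answer down to the grid $\eta(\mathbb Z+\vartheta_i)$.

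Compare this with an ideal run, which rounds the exact value of $F$ to the same grid. The ideal run uses an $\eta$-oracle. Its $i$-th query $x_i$ is independent of $\mathcal D$, of $\vartheta_i$, and of the fresh randomness of the $i$-th Answer call.

Therefore Answer errs by more than $\eta_1$ at $x_i$ with probability at most $p/(2q)$. Some coordinate of $F(x_i)$ lies within $\eta_1$ of the grid with probability at most $2N\eta_1/\eta=p/(2q)$. If neither event occurs for any $i$, the two runs coincide by induction on $i$. ∎

A *transition map* for $K$ is a random map $\sigma$ from rows to states such that $\sigma(i)$ has law $K(i,\cdot)$ for every $i$. Its joint law across rows is arbitrary. A *batch* of $n$ independent maps defines the empirical matrix $\hat K$ by $(\hat Kv)(i)=\frac1n\sum_jv(\sigma_j(i))$.

The next lemma obtains such maps from products.

**Lemma C.3.** Let $p\in(0,1/2)$ and $\Lambda=\log(2N/p)$. Using $\mathcal O(\Lambda^3)$ calls to an $e^{-\mathcal O(\Lambda)}$-oracle for $\mathsf{Mult}_K$, one can compute a map that equals a transition map $\sigma$ for $K$ with probability at least $1-p$. The map $\sigma$ is independent of the oracle's randomness, and independent runs give independent maps.

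*Proof.* Label the states by binary strings. One *trial* draws:

- a unit-intensity Poisson process of points $e=(s_e,t_e)$ on $\mathcal S\times(0,1]$;
- independent uniform signs $\varepsilon_{j,e}$ for $j=1,\dots,n_0$;
- a uniform threshold $\vartheta\in[1,2]$.

For a row $w$ of $K$, put $z_e=w(s_e)/t_e$ and
$$Y=\sum_ez_e,\qquad Y_j=\sum_e\varepsilon_{j,e}z_e,\qquad Y'_l=\sum_e\mathrm{bit}_l(s_e)\,z_e.$$
Each quantity is linear in $w$, so one product with $K$ computes it for all rows. The row *accepts* the trial if $\min_j|Y_j|\ge0.9Y+\vartheta$. It then reads the state whose $l$-th bit is $1$ exactly when $Y'_l>Y/2$.

First assume that the products are exact. Let $Z=\max_ez_e$. Call the trial *good* for the row if it is accepted and $Z>2Y/3$. Acceptance forces $Y\ge10$. So in a good trial $Z>1$, $|Y'_l-Y/2|>1$, and the state read is that of the largest point.

*Law of the state.* For $z\ge1$, the expected number of points with $s_e=s$ and $z_e>z$ is $w(s)/z$. Hence the values $z_e>1$ form a Poisson process of intensity $z^{-2}dz$. Their states are i.i.d. with law $w$, independently of these values and of all other points. Goodness does not involve these states. Conditionally on goodness, the state read therefore has law $w$.

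*Good trials are frequent.* The sum of the values $z_e\le1$ has mean $\sum_sw(s)\log(1/w(s))\le\log|\mathcal S|$. With probability at least $1/2$, it is at most $A=1+2\log|\mathcal S|$. Independently, with probability $e^{-1}/(39A)$, exactly one value exceeds $1$ and that value exceeds $39A$. When both events occur, $|Y_j|-0.9Y\ge0.1Z-1.9A\ge2$ and the trial is good.

*False acceptances are rare.* Condition on the points and suppose $Z\le2Y/3$ with $Y>0$. Then $\mathbb EY_j^2\le2Y^2/3$. By Markov's inequality, the trial is accepted with probability at most $(5/6)^{n_0}$.

*Inexact products.* Let $p'<1/2$. Except with probability $2p'$, there are at most $|\mathcal S|/p'$ points and all have $t_e\ge p'/|\mathcal S|$. An oracle of accuracy $p'^3/|\mathcal S|^2$ then computes each quantity above to within $p'$. Because $\vartheta$ is uniform, these errors alter acceptance with probability at most $4p'$. They do not alter the bits in a good trial.

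Run $\mathcal O(\Lambda^2)$ trials with $n_0=\mathcal O(\Lambda)$ and $p'=e^{-\mathcal O(\Lambda)}$. Each row outputs the state read in its first accepted trial. Define $\sigma$ by the first good trial, or by an independent draw from $w$ if there is none. Then $\sigma$ is a transition map, and a union bound over rows and trials completes the proof. ∎

From now on we identify computed maps with their ideal versions, and include the event that they differ in the failure probability.

Let $E$ be the $|\mathcal S|\times N$ matrix that averages over actions. The following lemma recovers products with a kernel from products with its resolvent.

**Lemma C.4.** Let $1<\chi\le H$, $D=\chi I-(\chi-1)EK$ and $K'=KD^{-1}$. Then $\mathsf{Mult}_K$ reduces to $\mathsf{Mult}_{K'}$ with setup cost $\chi^3$ and unit cost $1$.

*Proof.* Put $\alpha=1-1/\chi$. The matrices $D^{-1}=(1-\alpha)(I-\alpha EK)^{-1}$ and $K'$ are stochastic, and $\|D\|\le2\chi$. Moreover $D^{-1}=(I+(\chi-1)EK')/\chi$.

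Fix $v$ with $\|v\|\le1$. For a vector $u_t$, write $e_t=v-D^{-1}u_t$. Then $Kv-K'u_t=Ke_t$ and $\|u_t\|\le2\chi(1+\|e_t\|)$. It therefore suffices to make $e_t$ small and return the oracle's answer for $K'u_t$. One call gives an estimate $\tilde e_t$ with
$$\|\tilde e_t-e_t\|\le2\chi\eta'(1+\|e_t\|).\tag{6}$$

*A slow method without setup.* Let $u_0=0$ and $u_{t+1}=u_t+(1+\alpha)\tilde e_t$. Then
$$e_{t+1}=\alpha\Phi(EK)e_t+(1+\alpha)D^{-1}(e_t-\tilde e_t),\qquad\Phi(z)=\frac{\alpha-z}{1-\alpha z}.$$
On the unit circle, $|\Phi|=1$ and $|\Phi'|\le2\chi$. Write $\Phi(z)^t=\sum_j\phi_jz^j$. Since $EK$ is stochastic, the Cauchy–Schwarz inequality and Parseval's identity give
$$\|\Phi(EK)^t\|\le\sum_j|\phi_j|\le1+\Big(\sum_{j\ge1}j^{-2}\Big)^{1/2}\Big(\sum_jj^2\phi_j^2\Big)^{1/2}\le1+3\chi t.$$
Also $\sum_t\alpha^t(1+3\chi t)\le4\chi^3$. Unrolling the recursion and using (6),
$$\|e_t\|\le\alpha^t(1+3\chi t)+16\chi^4\eta'\max_{j<t}(1+\|e_j\|).$$
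If $16\chi^4\eta'\le1/2$, induction gives $1+\|e_t\|\le10\chi^3$, so the last term is at most $160\chi^7\eta'$. Thus $\mathcal O(\chi\Lambda)$ calls per query implement an $e^{-\mathcal O(\Lambda)}$-oracle for $\mathsf{Mult}_K$.

*Setup.* Use the slow method in Lemma C.3 to draw $\mathcal O(\Lambda)$ batches of $\mathcal O(\chi^2\Lambda)$ maps each. This takes $\chi^3\Lambda^{\mathcal O(1)}$ calls. Let $\hat K_t$ be the empirical matrices and $\hat D_t=\chi I-(\chi-1)E\hat K_t$.

*Answer.* Let $u_0=0$ and $u_{t+1}=u_t+\hat D_t\tilde e_t$. Then
$$e_{t+1}=e_t-\tilde e_t+(\chi-1)D^{-1}E(\hat K_t-K)\tilde e_t.$$
For fixed $v$, the vector $\tilde e_t$ is independent of $\hat K_t$. Hoeffding's inequality and a union bound give $\|(\hat K_t-K)\tilde e_t\|\le\|\tilde e_t\|/(2\chi)$ for all $t$, with probability at least $1-p/2$. On this event,
$$\|e_{t+1}\|\le\tfrac12\|e_t\|+3\chi\eta'(1+\|e_t\|).$$
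So $\mathcal O(\Lambda)$ steps reach accuracy $\eta$. ∎

We now turn to planning. The next estimate holds with arbitrary dependence between rows.

**Lemma C.5.** Fix $(b,\tau)$ with $\|M_\tau(b)\|\le1$. Let $h\ge1$, $\alpha=1-1/h$, $\theta\in(0,1]$ and $\iota>0$. Let $\hat P$ come from a batch of $n\ge11h\iota/\theta^2$ transition maps for $P$. Define $W=M_\tau(b+\alpha PW)$ and $\hat W=M_\tau(b+\alpha\hat P\hat W)$. Then $\|\hat W-W\|\le4\theta h$ with probability at least $1-4Ne^{-\iota}$.

*Proof.* By (2), $\|W\|\le h$. On $[-h,h]$ define
$$\varphi_\pm(x)=x\pm\frac{\theta}{4h}(x+h)^2.$$
Then $|\varphi_\pm(x)-x|\le\theta h$, $\varphi'_-\in[1-\theta,1]$ and $\varphi'_+\in[1,1+\theta]$.

Put $y=PW$, and let $\varsigma^2$ be the vector of variances of $W$ under the rows of $P$. Then $P\varphi_\pm(W)=\varphi_\pm(y)\pm\frac{\theta}{4h}\varsigma^2$. Under each row, $\varphi_\pm(W)$ has variance at most $4\varsigma^2$ and range at most $4h$. With the stated probability, Bernstein's inequality gives, in every row,
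$$|(\hat P-P)\varphi_\pm(W)|\le\sqrt{\frac{8\varsigma^2\iota}{n}}+\frac{8h\iota}{3n}\le\frac{\theta\varsigma^2}{4h}+\frac{11h\iota}{\theta n}\le\frac{\theta\varsigma^2}{4h}+\theta.$$
The variance terms cancel, leaving
$$\hat P\varphi_-(W)\le\varphi_-(y)+\theta,\qquad\hat P\varphi_+(W)\ge\varphi_+(y)-\theta.$$

Fix a state $s$, and put $w=W(s)$ and $k=\varphi'_-(w)\in[0,1]$. Concavity gives $\varphi_-(y)\le\varphi_-(w)+k(y-w)$. Convexity of $M_\tau$ gives $M_\tau(b+\alpha ky)(s)\le kw+1-k$. Therefore
$$M_\tau\big(b+\alpha\hat P\varphi_-(W)\big)(s)\le\varphi_-(w)+\frac{kw-\varphi_-(w)}{h}+(1-k)+\theta\le\varphi_-(w)+4\theta.$$
By (2), $\hat W\le\varphi_-(W)+4\theta h\le W+4\theta h$.

For the other direction take $k=\varphi'_+(w)\ge1$. Now $\varphi_+(y)\ge\varphi_+(w)+k(y-w)$. Writing $b+\alpha y=\frac1k(b+\alpha ky)+(1-\frac1k)b$ and using convexity gives $M_\tau(b+\alpha ky)(s)\ge kw-(k-1)$. The same computation yields $M_\tau(b+\alpha\hat P\varphi_+(W))\ge\varphi_+(W)-4\theta$. Hence $\hat W\ge W-4\theta h$. ∎

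Lemma C.5 requires a small residual but delivers only a small error, so it cannot be iterated directly. We restore the residual by a recursion over decreasing horizons.

**Lemma C.6.** For $1\le h_0\le H$, $\mathsf{Plan}_{h_0}$ reduces to $\mathsf{Mult}_P$ with setup cost $h_0$ and unit cost $1$.

*Proof.* We build a procedure $\mathcal R(h,C)$. Given $(b,\tau)$ with $\|M_\tau(b)\|\le1$, it returns a vector with residual at most $1/C$ for the operator $W\mapsto M_\tau(b+\alpha PW)$, where $\alpha=1-1/h$. Its parameters satisfy $C\ge C_0:=10^4$, and $hC^4\le h_0C_0^4$ whenever $h>1$.

*Restarts.* Suppose $W$ has residual at most $\beta\le1$, so that $\|W\|\le2h$ by (2). Compute $\tilde y$ within $\beta/C$ of $PW$. The table $\tilde b=b+\alpha\tilde y-W$ satisfies $\|M_\tau(\tilde b)\|\le2\beta$. Run $\mathcal R(h,C)$ on it at scale $2\beta$ and add the output to $W$. The new residual is at most $3\beta/C$. Starting from $W=0$, $j$ such runs give residual at most $(3/C)^j$.

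*The procedure.* If $h=1$, return $M_\tau(b)$, which is exact. Otherwise let $W^*$ be the fixed point and proceed as follows.

1. Take a batch of $\lceil4400C_0^4h_0\iota\rceil$ maps not yet used in the current Answer call. Put $\theta=1/(20C^2)$. Run value iteration from zero on the empirical model to accuracy $\theta h$, which needs no oracle calls. By Lemma C.5, the result $U$ satisfies $\|U\|\le h$ and $\|U-W^*\|\le5\theta h=h/(4C^2)$.
2. Put $h'=\max\{1,h/C\}$, $\alpha'=1-1/h'$ and $b'=b+(\alpha-\alpha')PU$. Since $0\le\alpha-\alpha'\le1/h'\le C/h$, we have $\|M_\tau(b')\|\le1+C$. Compute $b'$ to within $0.07/C$ using one product.
3. Apply two restarted runs of $\mathcal R(h',C^{5/4})$ to the computed table at scale $2C$. Return the result $W$.

*Correctness.* By induction, the residual of $W$ for the problem $(b',h')$ is at most
$$18C^{-3/2}+0.07/C\le1/(4C).$$
The residual of $W^*$ for that problem is at most $\|U-W^*\|/h'$. Applying (2) to both vectors gives
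$$\|W-U\|\le\frac{h'}{4C}+2\|U-W^*\|\le\frac{h'}{4C}+\frac{h}{2C^2}\le\frac{3h'}{4C}.$$
At $W$, the operators for $(b,h)$ and $(b',h')$ differ by at most $\|W-U\|/h'$. So $W$ has residual at most $1/C$ for the original problem.

*Cost.* If $h'>1$, then $h'(C^{5/4})^4=hC^4$, so the parameter condition is preserved. Starting from $(h_0,C_0)$, the parameter at depth $j$ is $C_0^{(5/4)^j}$. At a nonterminal call it is at most $C_0h_0^{1/4}$, which implies $(5/4)^j\le1+\log h_0$.

Each call has at most two children, and $2<(5/4)^4$. The recursion therefore has $\mathcal O((1+\log h_0)^4)$ calls. All values of $C$ are polynomial in $2h_0$, so inverse-polynomial accuracy suffices for its products.

Answer makes $\mathcal O(\Lambda)$ restarted runs of $\mathcal R(h_0,C_0)$ to reach residual $\eta/(2h_0)$, and then multiplies by $P$. It uses $\mathcal O(\Lambda^5)$ batches and $\mathcal O(\Lambda^5)$ products of accuracy $e^{-\mathcal O(\Lambda)}$. Setup draws these batches by Lemma C.3.

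For a fixed input to Answer, each batch is independent of the problem on which it is used. Taking $\iota=\mathcal O(\Lambda)$ and a union bound completes the proof. ∎

The last lemma is the horizon reduction of Jin et al. (2025), written for soft Bellman operators.

**Lemma C.7.** For $1\le h\le H$, $\mathsf{Plan}_H$ reduces to $\mathsf{Plan}_h$ with no setup and unit cost $H/h$.

*Proof.* Let $W^*$ be the fixed point at horizon $H$. Put $y^*=PW^*$ and $y_0=0$. Given $y_k$, call $\mathsf{Plan}_h$ on $b+(1/h-1/H)y_k$ at scale $2H$. Clip the answer to $[-H,H]$ to obtain $y_{k+1}$.

The residual of $W^*$ for this subproblem is at most $(1/h-1/H)\|y_k-y^*\|$. Since $\|y^*\|\le H$, clipping does not increase the error. By (2),
$$\|y_{k+1}-y^*\|\le(1-h/H)\|y_k-y^*\|+2H\eta'.$$
With $\eta'=\eta/(4H^2)$, accuracy $\eta$ is reached in $\mathcal O(\Lambda H/h)$ steps. ∎

**Proof of Proposition 3.2.** For $t\ge1$ let $D_t=tI-(t-1)EP$ and $K_t=PD_t^{-1}$. Then $K_1=P$. The identity $\chi D_t-(\chi-1)EP=D_{\chi t}$ gives
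$$K_t\big(\chi I-(\chi-1)EK_t\big)^{-1}=K_{\chi t}.$$
For the uniform policy and a state-dependent reward $u$, oracle (O1) returns
$$u+\gamma H\big(K_Hu+\tau\log|\mathcal A|\big).$$
So one call to (O1) solves $\mathsf{Mult}_{K_H}$ exactly.

Take $\chi=H^{1/6}$. Lemmas C.7, C.6 and C.4 give the chain
$$\mathsf{Plan}_H\to\mathsf{Plan}_h\to\mathsf{Mult}_{K_1}\to\mathsf{Mult}_{K_\chi}\to\dots\to\mathsf{Mult}_{K_H}.$$
The costs of these reductions are $(0,H/h)$, then $(h,1)$, then six times $(\sqrt H,1)$.

Apply Lemma C.2 eight times, each with failure probability $p/8$. Each application increases the number of calls and the inverse accuracy at most polynomially. Hence every $\Lambda$ that occurs is $\mathcal O(\log(2NHq/p))$, and the total number of calls to (O1) is
$$\big(\sqrt H+h+qH/h\big)\log^{\mathcal O(1)}(2NHq/p).$$
Choosing $h=\min\{H,\sqrt{qH}\}$ proves the proposition. ∎

## D Proof of Theorem 4.2

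We first let Algorithm 2 use an arbitrary $\frac1{4H}$-oracle for $\mathsf{Plan}_H$. The proof has four parts:

1. The function $f$ is smooth and has a bounded minimizer.
2. A policy that passes the stopping test is $\epsilon$-optimal.
3. Every cut preserves a fixed cube.
4. Theorem B.1 and Proposition 3.2 give the count.

**Part 1.** The function $f$ is convex. The vector $g(\lambda)=V^{\pi_\lambda}(\rho)-c+\nu\mathbf 1$ is a subgradient, and $\|g(\lambda)\|\le2H$. Since $\|Q^*_\lambda-Q^*_{\lambda'}\|\le H\|\lambda-\lambda'\|_1$, inequality (5) gives
$$\|g(\lambda)-g(\lambda')\|\le L\|\lambda-\lambda'\|_1.\tag{7}$$
A smoothness bound of this form, without ergodicity, also appears in Lu et al. (2026).

Let $\pi^*$ solve (1). For $\lambda\ge0$ we have $\mathcal L_\tau(\pi^*,\lambda)\ge V_0^*(\rho)\ge0$, so $f(\lambda)\ge\nu\|\lambda\|_1$. Also $f(0)\le2H$. Thus $f$ has a minimizer $\lambda^*$ on $\mathbb R^m_+$ with $\|\lambda^*\|_1\le2H/\nu$.

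**Part 2.** Suppose the test is passed. Then $c-V^\pi(\rho)\le2\nu\mathbf 1$, so the constraint violation is at most $2\nu\sqrt m\le\epsilon$. By Lemma A.1 and $\tau\mathcal H(\pi)\le\nu$,
$$V_0^*(\rho)\le\mathcal L_\tau(\pi^*,\lambda)\le\mathcal L_\tau(\pi,\lambda)+\delta\le V_0^\pi(\rho)+\langle\lambda,\hat g\rangle+\nu+\delta\le V_0^\pi(\rho)+3\nu.$$
Hence $\pi$ is $\epsilon$-optimal.

**Part 3.** Suppose the test fails at $\lambda$. Then $\langle\hat g,w\rangle<-\nu$, where $w$ is either a coordinate vector or $-\lambda$. In both cases $\|w\|_1\le mB$ and $\lambda+tw\ge0$ for $t\in[0,1]$.

Lemma A.1 gives $\|\hat g-g(\lambda)\|\le\delta$, so $\langle g(\lambda),w\rangle\le-\nu/2$. By convexity and (7),
$$f(\lambda+tw)\le f(\lambda)+t\langle g(\lambda+tw),w\rangle\le f(\lambda)-\frac{t\nu}{2}+Lt^2m^2B^2.$$
Taking $t=\nu/(4Lm^2B^2)$ shows that $f(\lambda)\ge f(\lambda^*)+\kappa$.

The cube $\mathcal C=\lambda^*+[0,\kappa/(6mH)]^m$ lies in $[0,B]^m$, and $f\le f(\lambda^*)+\kappa/3$ on it. For $x\in\mathcal C$,
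$$\langle\hat g,x-\lambda\rangle\le f(x)-f(\lambda)+\delta mB\le-\kappa/3.$$
So the cut preserves $\mathcal C$.

**Part 4.** By Theorem B.1, the algorithm stops within $T=\mathcal O(m\ell)$ iterations, and we cap every run at this number. It makes at most $T$ calls to (O2). It also makes at most $q=TJ=\mathcal O(m\ell^2)$ direct calls to (O1) and $q$ calls to $\mathsf{Plan}_H$. It succeeds with every $\frac1{4H}$-oracle. Proposition 3.2 with this value of $q$ gives (4). ∎

## E Proof of Theorem 4.4

**The instances.** Put $n=\lfloor m/2\rfloor$, adding one vacuous constraint if $m$ is odd. Let $Z\in[-1,1]^{n\times n}$ be symmetric and let $z\in\mathbb R^n$.

There are $n$ initial states $i$, on which $\rho$ is uniform, and $2n$ absorbing states $(j,\varsigma)$ with $\varsigma=\pm1$. The actions are $a=\pm1$, and
$$P\big((j,\varsigma)\mid i,a\big)=\frac{1+a\varsigma Z_{ij}}{2n}.$$
Let $r_0=0$. Each absorbing state $(j,\varsigma)$ has one constraint. Its reward is the indicator of that state, and its threshold is $\frac{\gamma H}{2n}(1+\varsigma z_j/n)$.

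For a policy $\pi$, put $x_i=\pi(1|i)-\pi(-1|i)$. The constraint values are $\frac{\gamma H}{2n}(1+\varsigma(Zx)_j/n)$. The instance is therefore feasible exactly when $Zx=z$ has a solution in $[-1,1]^n$. Since $\gamma H\ge1$, an $\epsilon$-optimal policy satisfies $\|Zx-z\|_2\le2n^2\epsilon$.

Values at absorbing states do not depend on $Z$. Hence each call to (O1) or (O2) can be answered with one product with $Z$.

**The distribution.** Let $X\in\mathbb R^{n\times n}$ and $y\in\mathbb R^n$ have independent standard normal entries, and put $G=X^\top X$. For a large absolute constant $C_1$ and $R=C_1n^4$,
$$\Pr\big(\operatorname{tr}G\le40n^2,\ \|G^{-1}y\|_2\le R\big)\ge0.95.\tag{8}$$
To see this, use Markov's inequality for $\operatorname{tr}G$ and $\|y\|_2^2$. The smallest singular value of $X$ is at least $n^{-1/2}$ times the least distance from a row to the span of the others. Each such distance is distributed as $|\mathcal N(0,1)|$, so this singular value is $\Omega(n^{-3/2})$ with probability $0.99$.

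On the event in (8), $Z=G/(40n^2)$ and $z=y/(40n^2R)$ define a feasible instance.

Suppose the algorithm makes at most $n-2$ evaluations. Simulate it with products with $G$, capping the run at $n-2$ calls. Put $\bar x=Rx$, or $\bar x=0$ if no policy is returned. Then $\|\bar x\|_2\le R':=R\sqrt n$. With $\Delta=80n^4R\epsilon$, the event
$$\mathcal E=\{\|G\bar x-y\|_2\le\Delta\}$$
has probability at least $0.6$. One further product decides whether it holds.

**What the products leave unknown.** We use the conditioning argument of Braverman et al. (2020). We may assume that the $n-1$ query vectors $v_k$ are orthonormal. At step $k$, reveal $Xv_k$. Let $u_k$ be its normalized component orthogonal to $u_1,\dots,u_{k-1}$, and reveal $X^\top u_k$ as well. The revealed data determine $Gv_k$.

By rotational invariance and induction, the block of $X$ between the orthogonal complements of the $v$'s and the $u$'s stays standard Gaussian, independently of everything revealed. After $n-1$ steps, complete both bases. Then $X^\top u_n=\xi v_n$, where $\xi\sim\mathcal N(0,1)$ is independent of $\mathcal E$. In particular, $\lambda_{\min}(G)\le\xi^2$.

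**The contradiction.** Let $v$ be a unit eigenvector of $G$ for $\lambda_{\min}(G)$, chosen as a function of $G$. Then $\langle v,y\rangle\sim\mathcal N(0,1)$. On $\mathcal E\cap\{\xi^2\le\Delta/R'\}$,
$$|\langle v,y\rangle|\le\lambda_{\min}(G)R'+\Delta\le2\Delta.$$
We have $\Pr(|\xi|\le t)\ge0.68t$ for $t\le1$, and $\Pr(|\langle v,y\rangle|\le2\Delta)\le2\Delta$. For small $c_0$ we have $\Delta\le R'$, so
$$0.4\sqrt{\Delta/R'}\le2\Delta,\qquad\text{that is,}\qquad\Delta R'\ge1/25.$$
But $\Delta R'=80C_1^2n^{12.5}\epsilon<1/25$ when $c_0$ is small enough. This contradiction proves the theorem. ∎
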